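\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\Wh}{\widehat W}
\newcommand{\St}{\widetilde S}
\newcommand{\ths}{\theta^\star}
\begin{document}

\title{Tail-Exponent Loss in Supersolution Completion\\
of Stochastic Workload Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-conditioned bound on the stationary workload of a queue can be refined
monotonically once it has been raised to its least dominating supersolution. We
ask what this completion does to the exponential decay rate of the bound. We
consider stationary queues with a predictive state whose net input over $m$
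blocks lies below $-\delta m$, for some $\delta>0$, except with
superpolynomially small probability. We determine the exponent of the completed
bound for every input bound, and we express the worst case through $L^p$ norms
of conditional moment generating functions. An input with the exact exponent
always keeps at least $1/2$ of it. It keeps at least $2/3$ if the marked state
transitions are reversible, and at least $3/4$ if a reversible continuous-time
Markov process modulates the queue and the service rate is bounded. Each
constant is attained, by inputs whose stationary average is arbitrarily close
to the true tail. If the service per block has all exponential moments, no
finite refinement depth recovers the loss. For squared-Gaussian autoregressive
traffic, we reduce the worst case to a deterministic quadratic problem. Every
such source with memory has inputs that lose part of their exponent, and the
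sharp retained fraction is $3/4$ for nonnegative autoregressive coefficients
and $1/2$ for arbitrary stable ones.
\end{abstract}

\section{Introduction}

Provisioning for statistical quality of service (QoS) is governed, at high
reliability, by the exponential decay rate of the workload tail. Effective
bandwidth~\cite{chang}, large-deviation asymptotics~\cite{glynnwhitt}, and
effective capacity~\cite{wunegi} relate this QoS exponent to the traffic and
service processes. Comparison functions~\cite{kingman} and exponential
martingales~\cite{poloczek} give finite-threshold bounds that attain it in many
models. A bound with half the correct exponent asks for twice the necessary
buffer as the target violation probability tends to zero.

Fan et al.~\cite{fan} recently showed how to tighten an arbitrary valid
state-conditioned bound $F$. They first raise $F$ to the least supersolution
$U_0\geq F$ of the exact workload-tail operator $\T$. The iterates
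$U_n=\T^nU_0$ then form a decreasing hierarchy of valid bounds. Under
ergodicity, negative drift, and an integrability condition on $F$, they prove
that $U_0$ vanishes at infinity and that $U_n$ converges to the stationary tail
at each threshold. Neither statement says how fast $U_0$ decays. Because
completion raises the bound, it is natural to ask whether it can lower the QoS
exponent, and by how much.

The closest earlier results concern perturbed random walks. Araman and
Glynn~\cite{araman} show that sufficiently light perturbations independent of a
random walk leave the exponent of its maximum unchanged. They also give an
example in which a perturbation repeats part of an increment and makes the tail
heavier. Collamore~\cite{collamore} treats related Markov-dependent recursions
under recurrence and moment conditions. Bercu et al.~\cite{bercu} show that a
few outlying eigenvalues can alter the large deviations of Gaussian quadratic
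forms. For additive functionals of Markov processes, $L^2$ bounds on the
Feynman--Kac semigroup handle square-integrable initial
densities~\cite{limingwu,cattiaux}, and the $L^p$ theory of such semigroups was
developed for Schr\"odinger operators~\cite{perelmuter,liskevich}. To our
knowledge, the exponent of the completed bound has not been determined, nor has
the largest loss that a given queue or class of queues allows.

We answer both questions under the drift condition~\eqref{eq:drift} below. Read
$F$ as the conditional tail of a claimed workload $\Wh$, and let $M$ be the
largest future net input. We prove that the stationary average of $U_0$ has
exactly the exponent of $\Wh+M$. So does every $U_n$, if the service per block
has all exponential moments. Loss therefore arises when $F$ places its slack on
states that predict a burst. Among inputs whose average has exponent at least
$\theta$, the smallest exponent after completion is
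\[
 \eta(\theta)=\sup\Bigl\{t\in[0,\theta):\
 \sup_m\bigl\|\E[e^{tX_m}\mid Z_0]\bigr\|_{\theta/(\theta-t)}<\infty\Bigr\},
\]
where $Z_0$ is the predictive state and $X_m$ is the net input over the next
$m$ blocks.

We then derive sharp limits from this formula. If the true exponent $\ths$ is
positive and finite, the ratio $\eta(\ths)/\ths$ is at least $1/2$ in general,
$2/3$ for reversible marked transitions, and $3/4$ for reversible
continuous-time modulation with bounded service rate. The corresponding buffer
inflation factors are $2$, $3/2$, and $4/3$, and each is attained. The first
constant comes from H\"older's inequality, and our extremal queue for it adapts
the example in~\cite{araman}. The lower bound $3/4$ uses the form-boundedness
argument of~\cite{perelmuter,liskevich}.

Finally, we solve the problem for the squared-Gaussian autoregressive (AR)
traffic of~\cite{fan}. The individual supermartingale bounds derived there lose
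nothing. Other valid bounds of the same functional form and with the same
average exponent do lose, by as much as a quarter of the exponent in the worst
case over that model class. If AR coefficients of both signs are allowed, the
worst-case loss approaches one half.

Section~\ref{sec:model} states the model and the problem.
Section~\ref{sec:exponent} determines the exponent, and
Section~\ref{sec:limits} proves the three limits. Section~\ref{sec:models}
treats the extremal queues and the AR model, with the Gaussian calculations in
the appendices. Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Block-Based Queue and Supersolution Completion}

We use the model of~\cite{fan} with unit block length. Block $k$ has net input
$Y_k$ and restart workload $R_k\geq\max\{Y_k,0\}$, and the workload obeys
$W_{k+1}=\max\{W_k+Y_k,R_k\}$. The predictive state $Z_k$ takes values in a
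standard Borel space $\mathsf Z$ and has law $\pi$. The sequence
$(Z_k,Y_k,R_k)_{k\in\mathbb Z}$ is stationary. Given $Z_k$, the triple
$(Y_k,R_k,Z_{k+1})$ is independent of all earlier states and marks. Define the
forward and backward sums
\[
 X_m\triangleq Y_0+\dots+Y_{m-1},\qquad
 \St_m\triangleq Y_{-1}+\dots+Y_{-m},
\]
with $X_0=\St_0=0$. By stationarity, $(\St_m,Z_{-m})$ has the law of
$(X_m,Z_0)$. The stationary workload
$W_0=\sup_{m\geq1}\{\St_{m-1}+R_{-m}\}$ is assumed finite, and
$Q(x,z)\triangleq\Pp(W_0>x\mid Z_0=z)$.

For measurable $f:[0,\infty)\times\mathsf Z\to[0,1]$, the workload-tail
operator is $\T f=a+\K f$, where
\[
 a(x,z)=\Pp(R_{-1}>x\mid Z_0=z),\qquad
 (\K f)(x,z)=\E\bigl[\mathbf1_{\{R_{-1}\leq x\}}f(x-Y_{-1},Z_{-1})
 \mid Z_0=z\bigr].
\]
An \emph{input} is a measurable function $F$ with $Q\leq F\leq1$ such that
$F(\cdot,z)$ is nonincreasing and tends to zero for each $z$. A
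\emph{supersolution} is a $[0,1]$-valued function $U$ with $\T U\leq U$.

We use the following facts from~\cite[Sec.~III]{fan}. As there, statewise
relations hold on a set of full $\pi$-measure. The operator $\T$ is monotone,
$\T\mathbf1=\mathbf1$, and $\T Q=Q$. Starting from an input $F$, the iteration
$f\mapsto f\vee\T f$ increases to the least supersolution $U_0\geq F$, called
the \emph{completion} of $F$. The functions $U_n=\T^nU_0$ satisfy
$Q\leq U_{n+1}\leq U_n$. Finally,
\begin{equation}
 (\K^mf)(x,z)=\E\bigl[\mathbf1_{A_m}f(x-\St_m,Z_{-m})\mid Z_0=z\bigr],
 \qquad A_m=\bigcap_{\ell=1}^m\{\St_{\ell-1}+R_{-\ell}\leq x\}.
 \label{eq:path}
\end{equation}

\subsection{Problem Formulation}

Write $\bar f(x)=\int f(x,z)\,\pi(dz)$, and let $\|\cdot\|_p$ be the norm of
$L^p(\pi)$. The \emph{exponent} of $\bar f$ is
\[
 \chi(\bar f)\triangleq\liminf_{x\to\infty}-\frac1x\log\bar f(x).
\]
For a real random variable $V$, let $\chi(V)$ be the exponent of its tail.
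Equivalently, $\chi(V)=\sup\{t\geq0:\E e^{tV}<\infty\}$. If $\bar f$ is
nonincreasing and $x_\varepsilon=\inf\{x:\bar f(x)\leq\varepsilon\}$ is the
buffer it prescribes, then
$\limsup_{\varepsilon\downarrow0}x_\varepsilon/\log(1/\varepsilon)
=1/\chi(\bar f)$.

The true QoS exponent is $\ths\triangleq\chi(\bar Q)$. Since
$\St_m\leq W_0$,
\begin{equation}
 \sup_{m\geq0}\E e^{tX_m}\leq\E e^{tW_0}<\infty,\qquad 0\leq t<\ths.
 \label{eq:bounded}
\end{equation}
In particular, $\Lambda(t)\triangleq\limsup_m m^{-1}\log\E e^{tX_m}$ is
nonpositive on $[0,\ths)$. Our drift condition is that, for some $\delta>0$,
\begin{equation}
 \Pp(X_m>-\delta m)=O(m^{-k})\quad\text{for every }k.
 \label{eq:drift}
\end{equation}
By Chernoff's inequality, it holds whenever $\Lambda(t)<0$ for some $t>0$,
which is the usual effective-bandwidth stability condition.

Every input satisfies $\chi(\bar U_0)\leq\chi(\bar F)\leq\ths$. Our objective
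is to compute $\chi(\bar U_0)$ and the \emph{guaranteed exponent}
\begin{equation}
 \eta(\theta)\triangleq
 \inf\bigl\{\chi(\bar U_0):F\text{ is an input with }
 \chi(\bar F)\geq\theta\bigr\}.
 \label{eq:eta}
\end{equation}
Whenever $\eta(\theta)$ appears, $\theta$ is finite and $0<\theta\leq\ths$.

\section{Tail Exponent of the Certified Hierarchy}
\label{sec:exponent}

\subsection{Exponent for a Given Input}

Let $\omega$ be uniform on $(0,1)$ and independent of the queue. Define the
\emph{claimed workload} of an input $F$ and the \emph{future burst} by
\[
 \Wh\triangleq\inf\{x\geq0:F(x,Z_0)\leq\omega\},\qquad
 M\triangleq\sup_{m\geq0}X_m.
\]
Set $F(x,z)=1$ for $x<0$. Then, for every real $x$,
\begin{equation}
 \{\Wh>x\}\subseteq\{\omega<F(x,Z_0)\}\subseteq\{\Wh\geq x\},
 \label{eq:quantile}
\end{equation}
so $\chi(\Wh)=\chi(\bar F)$. The drift condition enters only through the
following lemma.

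\begin{lemma}[From Bounded to Summable Moments]
\label{lem:sum}
Assume~\eqref{eq:drift}. If $V$ is a random variable with
$\sup_{m\geq0}\E e^{t'(V+X_m)}<\infty$, then
$\sum_{m\geq0}\E e^{t(V+X_m)}<\infty$ for $0<t<t'$.
\end{lemma}

\begin{proof}
Splitting on $\{X_m\leq-\delta m\}$ and applying H\"older's inequality gives
\[
 \E e^{t(V+X_m)}\leq e^{-t\delta m}\,\E e^{tV}
 +\bigl(\E e^{t'(V+X_m)}\bigr)^{t/t'}\Pp(X_m>-\delta m)^{1-t/t'}.
\]
The hypothesis at $m=0$ gives $\E e^{tV}<\infty$, so both terms are summable.
\end{proof}

\begin{theorem}[Exponent of the Completion]
\label{thm:given}
Assume~\eqref{eq:drift}. For every input $F$,
\begin{equation}
 \chi(\bar U_0)=\chi(\Wh+M)
 =\sup\Bigl\{t\geq0:\sup_{m\geq0}\E e^{t(\Wh+X_m)}<\infty\Bigr\}.
 \label{eq:given}
\end{equation}
If also $\E e^{-tY_0}<\infty$ for all $t>0$, then
$\chi(\bar U_n)=\chi(\bar U_0)$ for every $n$.
\end{theorem}

\begin{proof}
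Let $\tau$ be the supremum in~\eqref{eq:given}. Since
$e^{tX_m}\leq e^{tM}\leq\sum_je^{tX_j}$, Lemma~\ref{lem:sum} gives
$\tau=\chi(\Wh+M)$.

Because $\T\mathbf1=\mathbf1$, we have
$\T^mF=\mathbf1-\K^m(\mathbf1-F)$. Dropping the indicator
in~\eqref{eq:path}, for both $F$ and $\mathbf1-F$, yields
\begin{equation}
 (\K^mF)(x,z)\leq\E[F(x-\St_m,Z_{-m})\mid Z_0=z]\leq(\T^mF)(x,z).
 \label{eq:sandwich}
\end{equation}
The $\pi$-average of the middle term is $\E F(x-X_m,Z_0)$. By
\eqref{eq:quantile}, it lies between $\Pp(\Wh+X_m>x)$ and
$\Pp(\Wh+X_m\geq x)$.

The function $U=\min\{1,Q+\sum_{m\geq0}\K^mF\}$ dominates $F$. Since
$a+\K Q=Q$, it satisfies
$\T U\leq\min\{1,Q+\sum_{m\geq1}\K^mF\}\leq U$. Hence $U_0\leq U$, and
Markov's inequality gives, for every $t>0$,
\begin{equation}
 \bar U_0(x)\leq\bar Q(x)+e^{-tx}\sum_{m\geq0}\E e^{t(\Wh+X_m)}.
 \label{eq:upper}
\end{equation}
For $t<\tau$, the sum is finite by Lemma~\ref{lem:sum}. Since
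$\tau\leq\chi(\Wh)\leq\ths$, we obtain
$\chi(\bar U_n)\geq\chi(\bar U_0)\geq\tau$.

Conversely, $U_n\geq U_m\geq\T^mF$ for $m\geq n$. Thus
\begin{equation}
 \bar U_n(x)\geq\sup_{m\geq n}\Pp(\Wh+X_m>x),\qquad x\geq0,
 \label{eq:lower}
\end{equation}
and $\sup_{m\geq n}\E e^{t(\Wh+X_m)}<\infty$ for every $t<\chi(\bar U_n)$.
For $n=0$, this proves $\chi(\bar U_0)\leq\tau$. For $m<n$, write
$\Wh+X_m=(\Wh+X_n)-(Y_m+\dots+Y_{n-1})$. Under the additional assumption,
H\"older's inequality gives $\chi(\Wh+X_m)\geq\chi(\Wh+X_n)$. The finitely many
terms with $m<n$ are therefore finite as well, and $\chi(\bar U_n)\leq\tau$.
\end{proof}

The additional assumption holds when the service per block has all exponential
moments. Any exponent lost in completion is then lost at every depth, even when
$U_n\downarrow Q$ pointwise. By contrast, the clipped iteration
$f\mapsto f\wedge\T f$, which is also considered in~\cite{fan}, stays below $F$
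and cannot lose exponent.

If $Y_k\geq-c$, recovering the loss takes a depth at least proportional to the
threshold. Indeed, $\T$ preserves monotonicity in $x$, so $U_0$ is
nonincreasing, and~\eqref{eq:sandwich} applied to $U_0$ gives
$\bar U_n(x)\geq\bar U_0(x+cn)$. If depths $n(x)\leq\kappa x$ achieve
$\bar U_{n(x)}(x)\leq e^{-\theta x}$ for all large $x$, it follows that
$1+c\kappa\geq\theta/\chi(\bar U_0)$.

\begin{corollary}[Lossless Inputs]
\label{cor:lossless}
Assume~\eqref{eq:drift}. An input $F$ satisfies
$\chi(\bar U_0)=\chi(\bar F)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\mathsf Z$ is finite;
\item[(b)] $F$ does not depend on the state;
\item[(c)] $F(x,z)=\min\{1,g(z)e^{-\theta x}\}$, where $\theta>0$, $g>0$, and
$\E[e^{\theta Y_{-1}}g(Z_{-1})\mid Z_0]\leq g(Z_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $0<t<\chi(\bar F)$. We bound $\E e^{t(\Wh+X_m)}$ uniformly in $m$,
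using~\eqref{eq:bounded}. In case~(a), $\E[e^{tX_m}\mid Z_0]$ is at most
$\E e^{tX_m}$ divided by the smallest positive state probability. In case~(b),
$\Wh$ is independent of $X_m$. In case~(c),
$e^{\theta\Wh}=\max\{1,g(Z_0)/\omega\}$, so $t<\theta$. Iterating the
hypothesis gives $\E[e^{\theta\St_m}g(Z_{-m})\mid Z_0]\leq g(Z_0)$.
Stationarity and the conditional Jensen inequality then give
\[
 \E e^{t(\Wh+X_m)}
 \leq\E e^{tX_m}+\E\bigl[(e^{\theta\St_m}g(Z_{-m})/\omega)^{t/\theta}\bigr]
 \leq\E e^{tX_m}+\E e^{t\Wh}.\qedhere
\]
\end{proof}

Negative mean drift cannot replace~\eqref{eq:drift} in
Theorem~\ref{thm:given}. Let no work arrive, and offer one unit of service at
each epoch of a stationary renewal process for which $\Pp(X_n=0)$ is of order
$n^{-\alpha}$, with $0<\alpha<1$. Append independent unit exponential variables
$E_k$ to the state, and take $F(x,Z_0)=\mathbf1_{\{x<E_0\}}$. Then $M=0$ and
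$\chi(\Wh+M)=1$. However, $U_0(x-\St_m,Z_{-m})$ is a supermartingale in $m$.
Stopping it when it first equals one gives
$\bar U_0(x)\geq\Pp(X_n=0)[1-(1-e^{-x})^n]$. The choice
$n=\lceil e^x\rceil$ shows that $\chi(\bar U_0)\leq\alpha$.

\subsection{Worst-Case Input}

The operator $\T$ looks backward from the current state. The worst case is
governed by the forward conditional moment generating functions
\[
 h_{t,m}(z)\triangleq\E[e^{tX_m}\mid Z_0=z].
\]
Since $\Wh$ is a function of $(Z_0,\omega)$, H\"older's inequality gives, for
$0<t<\theta$,
\begin{equation}
 \E e^{t(\Wh+X_m)}=\E\bigl[e^{t\Wh}h_{t,m}(Z_0)\bigr]
 \leq\bigl(\E e^{\theta\Wh}\bigr)^{t/\theta}\,
 \|h_{t,m}\|_{\theta/(\theta-t)}.
 \label{eq:holder}
\end{equation}
The next theorem shows that this estimate determines the guaranteed exponent,
and that a worst-case input can be almost exact on average.

\begin{theorem}[Guaranteed Exponent]
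\label{thm:worst}
Assume~\eqref{eq:drift}. Then
\begin{equation}
 \eta(\theta)=\sup\Bigl\{t\in[0,\theta):
 \sup_{m\geq0}\|h_{t,m}\|_{\theta/(\theta-t)}<\infty\Bigr\}.
 \label{eq:worst}
\end{equation}
For every $\varepsilon>0$, the infimum in~\eqref{eq:eta} is attained by an
input with $\chi(\bar F)=\theta$ and
\begin{equation}
 \bar F(x)\leq\bar Q(x)+\varepsilon e^{-\theta x},\qquad x\geq0.
 \label{eq:close}
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta'$ be the right-hand side of~\eqref{eq:worst}. Suppose that $t>0$
belongs to the set there, that $\chi(\bar F)\geq\theta$, and that $0<s<1$.
Then $\E e^{s\theta\Wh}<\infty$ and $h_{st,m}\leq1+h_{t,m}$. Applying
\eqref{eq:holder} to the pair $(st,s\theta)$ bounds $\E e^{st(\Wh+X_m)}$
uniformly in $m$. Theorem~\ref{thm:given} gives $\chi(\bar U_0)\geq st$.
Letting $s\uparrow1$ proves $\eta(\theta)\geq\eta'$.

Suppose next that $\eta'<\theta$, and choose $t_j\downarrow\eta'$ in
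$(\eta',\theta)$, $j\geq1$. The function $H_j(z)=\E[e^{t_jM}\mid Z_0=z]$
dominates every $h_{t_j,m}$, so it is not in $L^{\theta/(\theta-t_j)}(\pi)$. By
the converse of H\"older's inequality, there is a nonnegative
$g_j\in L^{\theta/t_j}(\pi)$ with $\int g_jH_j\,d\pi=\infty$. Scale it so that
$\int g_j^{\theta/t_j}d\pi\leq\varepsilon2^{-j-1}$, and set
\[
 g=\frac\varepsilon2+\sum_{j\geq1}g_j^{\theta/t_j},\qquad
 F(x,z)=Q(x,z)\vee\min\{1,g(z)e^{-\theta x}\}.
\]
Since $\int g\,d\pi\leq\varepsilon$, we may take $g$ finite everywhere. Then
$F$ is an input satisfying~\eqref{eq:close}, and $g\geq\varepsilon/2$ gives
$\chi(\bar F)=\theta$. Moreover, $e^{\theta\Wh}\geq g(Z_0)$, so
\[
 \E e^{t_j(\Wh+M)}\geq\int g_jH_j\,d\pi=\infty\qquad\text{for every }j.
\]
Theorem~\ref{thm:given} gives $\chi(\bar U_0)\leq\eta'$. If $\eta'=\theta$,
the same $F$ with $g=\varepsilon/2$ has
$\chi(\bar U_0)\leq\chi(\bar F)=\theta$.
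\end{proof}

In particular, completion preserves the exponent of every input if and only if
$\sup_m\|h_{t,m}\|_p<\infty$ for all $0<t<\ths$ and all $p<\infty$. For $p=1$
this is~\eqref{eq:bounded}. The higher norms measure how strongly rare states
predict future bursts.

\section{Sharp Limits on the Exponent Loss}
\label{sec:limits}

\subsection{Guaranteed Fractions of the Exponent}

Under time reversibility, a state that predicts a burst must also tend to
follow one. The two bursts add up in the stationary workload, so $\ths$ limits
how predictive a state can be. We use two forms of reversibility.

\begin{definition}[Reversible and Reversibly Modulated Queues]
The queue is \emph{reversible} if $(Z_0,Y_0,Z_1)$ and $(Z_1,Y_0,Z_0)$ have the
same law. It is \emph{reversibly modulated} if $Z_k=Z(k)$ and
$Y_k=X(k+1)-X(k)$, where $Z(\cdot)$ is a stationary reversible Markov process
with right-continuous paths in a Polish space and, given $Z(\cdot)$, the
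process $X(\cdot)$ has independent increments with
\[
 \E\bigl[e^{t(X(v)-X(u))}\mid Z(\cdot)\bigr]
 =\exp\int_u^v\psi(t,Z(s))\,ds,\qquad t\geq0.
\]
Here $\psi(\cdot,z)$ is convex, $\psi(0,z)=0$, and
$-ct\leq\psi(t,z)\leq\infty$ for a constant $c$.
\end{definition}

The second class contains the Markov fluid and Markov-modulated
compound-Poisson queues with a reversible continuous-time modulating process
and a bounded service rate.

\begin{lemma}[Forward $L^p$ Bounds]
\label{lem:Lp}
Let $\sigma>0$ and $\Lambda(\sigma)<\infty$.
\begin{enumerate}
\item[(a)] For every queue and $p\geq1$,
$\|h_{\sigma/p,m}\|_p^p\leq\E e^{\sigma X_m}$.
\item[(b)] For a reversible queue, $p\geq2$, and $\lambda=2/p$,
\begin{equation}
 \|h_{\lambda\sigma,m}\|_p\leq e^{m\lambda\Lambda(\sigma)},\qquad m\geq0.
 \label{eq:Lp}
\end{equation}
\item[(c)] For a reversibly modulated queue and $p>1$, \eqref{eq:Lp} holds with
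$\lambda=4(p-1)/p^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(a) is the conditional Jensen inequality.

For~(b), the forward and backward kernels of the net input and the state
coincide. Hence $X_m$ and $\St_m$ are independent and identically distributed
given $Z_0$. With $\mu_m=\E e^{\sigma X_m}$, this gives
\[
 \mu_m^2\leq\|h_{\sigma,m}\|_2^2=\E e^{\sigma(\St_m+X_m)}=\mu_{2m}.
\]
Iterating yields $\mu_m\leq(\mu_{2^jm})^{2^{-j}}$ for all $j$, and therefore
$\mu_m\leq e^{m\Lambda(\sigma)}$. Thus
$\|h_{\sigma,m}\|_2=\mu_{2m}^{1/2}\leq e^{m\Lambda(\sigma)}$. Jensen's
inequality gives $h_{\lambda\sigma,m}\leq h_{\sigma,m}^\lambda$, and the
$L^p$ norm of the right-hand side is $\|h_{\sigma,m}\|_2^\lambda$.

For~(c), we follow the argument for form-bounded potentials
in~\cite{perelmuter,liskevich}. Let $L$ be the self-adjoint generator of
$Z(\cdot)$ on $L^2(\pi)$, and let $\mathcal E$ be its Dirichlet form. Fix
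$k>0$ and set $V=\min\{\psi(\sigma,\cdot),k\}$, which is bounded. For bounded
$f$, the Feynman--Kac formula gives
\[
 \langle f,e^{m(L+V)}f\rangle
 =\E\Bigl[f(Z(0))\,e^{\int_0^mV(Z(s))ds}f(Z(m))\Bigr]
 \leq\|f\|_\infty^2\,\E e^{\sigma X_m}.
\]
The spectral measure of $f$ for $L+V$ is therefore supported in
$(-\infty,\Lambda(\sigma)]$. Bounded functions are dense, so
$L+V\leq\Lambda(\sigma)$. Equivalently, on the domain of $\mathcal E$,
\begin{equation}
 \int Vf^2d\pi-\mathcal E(f,f)\leq\Lambda(\sigma)\int f^2d\pi.
 \label{eq:form}
\end{equation}
Let $f$ in this domain be bounded above and bounded below by a positive
constant. Then its powers lie in the domain, and the Stroock--Varopoulos
inequality~\cite{stroock,varopoulos} states that
\begin{equation}
 \mathcal E(f,f^{p-1})\geq\frac{4(p-1)}{p^2}\,\mathcal E(f^{p/2},f^{p/2}).
 \label{eq:SV}
\end{equation}
Set $f_v=e^{v(L+\lambda V)}\mathbf1$. Since $\mathbf1$ is in the domain of $L$,
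so is $f_v$, and $v\mapsto f_v$ is continuously differentiable in $L^2(\pi)$.
Also $|\log f_v|\leq v\|V\|_\infty$. Using~\eqref{eq:SV}, and then
\eqref{eq:form} for $f_v^{p/2}$, we obtain
\[
 \frac1p\frac d{dv}\int f_v^p\,d\pi
 =-\mathcal E(f_v,f_v^{p-1})+\lambda\int Vf_v^p\,d\pi
 \leq\lambda\Lambda(\sigma)\int f_v^p\,d\pi.
\]
Hence $\|f_m\|_p\leq e^{m\lambda\Lambda(\sigma)}$. As $k\to\infty$, $f_m$
increases to $\E[\exp\int_0^m\lambda\psi(\sigma,Z(s))ds\mid Z_0]$. This limit
dominates $h_{\lambda\sigma,m}$, because $\lambda\leq1$ and convexity give
$\psi(\lambda\sigma,z)\leq\lambda\psi(\sigma,z)$.
\end{proof}

\begin{theorem}[Limits on the Exponent Loss]
\label{thm:limits}
Assume~\eqref{eq:drift}, and let $r=\theta/\ths\in[0,1]$. Then
\begin{equation}
 \frac{\eta(\theta)}\theta\geq
 \begin{cases}
  1/(1+r)&\text{for every queue},\\
  1/(1+r/2)&\text{for a reversible queue},\\
  1-r/4&\text{for a reversibly modulated queue}.
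 \end{cases}
 \label{eq:limits}
\end{equation}
At $\theta=\ths$, these fractions are $1/2$, $2/3$, and $3/4$.
\end{theorem}

\begin{proof}
Fix $\sigma\in(\theta/2,\ths)$. In the three cases, respectively, take
\[
 p=1+\frac\sigma\theta,\qquad p=1+\frac{2\sigma}\theta,\qquad
 p=\frac{4\sigma}\theta,
\]
and set $t=\theta(1-1/p)$, so that $p=\theta/(\theta-t)$. Then $t$ equals
$\sigma/p$, $2\sigma/p$, and $4(p-1)\sigma/p^2$, respectively, and $p>2$ in the
last two cases. Lemma~\ref{lem:Lp}, \eqref{eq:bounded}, and
$\Lambda(\sigma)\leq0$ give $\sup_m\|h_{t,m}\|_p<\infty$. By
Theorem~\ref{thm:worst}, $\eta(\theta)/\theta\geq1-1/p$. Now let
$\sigma\uparrow\ths$.
\end{proof}

Proposition~\ref{prop:extremal} below shows that all three curves
in~\eqref{eq:limits} are attained.

\subsection{Finite-Threshold Bounds}

Finite-state queues lose no exponent, but the constant in the proof of
Corollary~\ref{cor:lossless} grows as the smallest state probability shrinks.
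The following bound has no such dependence.

\begin{corollary}[Finite-Threshold Cost of Completion]
\label{cor:finite}
Let $\lambda=2/3$ for a reversible queue and $\lambda=3/4$ for a reversibly
modulated queue. If $\theta>0$ and $\Lambda(\theta)<0$, then every input
satisfies
\begin{equation}
 \bar U_0(x)\leq\bar Q(x)
 +\frac{\bigl(e^{-\theta x}\,\E e^{\theta\Wh}\bigr)^\lambda}
       {1-e^{\lambda\Lambda(\theta)}},\qquad x\geq0,
 \label{eq:finite}
\end{equation}
where $\E e^{\theta\Wh}=1+\theta\int_0^\infty e^{\theta y}\bar F(y)\,dy$.
\end{corollary}

\begin{proof}
Take $t=\lambda\theta$ in~\eqref{eq:upper} and~\eqref{eq:holder}, so that
$\theta/(\theta-t)$ is $3$ or $4$. Apply~\eqref{eq:Lp} with this $p$ and
$\sigma=\theta$, and sum the geometric series.
\end{proof}

Thus the excess of the completed bound over the true tail is controlled by a
fixed power of the Chernoff bound for the claimed workload.

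\section{Queue-Model Instantiations}
\label{sec:models}

Upper bounds on $\eta$ come from simple test inputs. Let
$w:\mathsf Z\to[0,\infty)$ be measurable with $\chi(w(Z_0))\geq\theta$. The
input $F(x,z)=Q(x,z)\vee\mathbf1_{\{x<w(z)\}}$ has $\chi(\bar F)\geq\theta$ and
$\Wh\geq w(Z_0)$. For every input with these two properties,
Theorem~\ref{thm:given} gives
\begin{equation}
 \eta(\theta)\leq\chi(\bar U_0)\leq\chi\bigl(w(Z_0)+X_m\bigr),\qquad m\geq0.
 \label{eq:test}
\end{equation}

\subsection{Extremal Queues}

\begin{proposition}[Sharpness]
\label{prop:extremal}
Each of the three classes in Theorem~\ref{thm:limits} contains a queue with
constant service rate that satisfies~\eqref{eq:drift}, has $0<\ths<\infty$,
and attains equality in~\eqref{eq:limits} for every $\theta\in(0,\ths]$.
\end{proposition}

\begin{proof}
In the first two queues, work arrives at a constant rate within each block.
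Then $R_k=Y_k^+$ and $W_0=\sup_{m\geq0}\St_m$, so
$\E e^{W_0}\leq\sum_m\E e^{X_m}$.

\emph{General queue.} Let the $Z_k$ be independent, with $\Pp(Z_k=j)$
proportional to $j^{-2}e^{-j}$ for $j\geq1$. Set $Y_k=Z_k-c$, where
$c>\log\E e^{Z_0}$. Then $\Lambda(1)<0$, $\E e^{W_0}<\infty$, and
$W_0\geq Z_{-1}-c$, so $\ths=1$. Taking $w(z)=z/\theta$ and $m=1$
in~\eqref{eq:test} gives $\eta(\theta)\leq\theta/(1+\theta)$. As in the example
after~\cite[Thm.~1]{araman}, the same arrival is counted twice.

\emph{Reversible queue.} Let $Z_k$ be the stationary chain on $\{0,1,\dots\}$
that moves from $0$ to $j\geq1$ with probability $j^{-2}e^{-2j}$, otherwise
stays at $0$, and returns from every $j\geq1$ to $0$ in one step. Its
transition graph is a star, so the chain is reversible. With
$Y_k=Z_k+Z_{k+1}-2$, so is the queue. Since $\E[e^{2Z_1}\mid Z_0]\leq3$,
\[
 \E e^{X_m}\leq e^{-2m}\,\E e^{2(Z_0+\dots+Z_m)}\leq3^{m+1}e^{-2m}.
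\]
Hence $\Lambda(1)<0$ and $\E e^{W_0}<\infty$. Also $W_0\geq2Z_{-1}-4$ and
$\chi(Z_0)=2$, so $\ths=1$. With $w(z)=2z/\theta$, we have
$w(Z_0)+X_1\geq(2/\theta+1)Z_0-2$, and~\eqref{eq:test} gives
$\eta(\theta)\leq\theta/(1+\theta/2)$.

\emph{Reversibly modulated queue.} Let $Z(\cdot)$ be the stationary
Ornstein--Uhlenbeck process with covariance $e^{-|v|}$. Fluid arrives at rate
$Z(v)^2$ and is served at rate $3$. Appendix~\ref{app:ou} proves
\eqref{eq:drift}, $\ths=1/4$, and $\eta(\theta)=\theta(1-\theta)$.
\end{proof}

By Theorem~\ref{thm:worst}, these losses occur for inputs
satisfying~\eqref{eq:close}. The first queue also shows that reversibility of
the state chain alone, without symmetry of the marks, does not improve the
constant $1/2$.

The second queue shows that the loss matters at finite thresholds even with two
states. Keep only the states $0$ and $j$, and take $\theta=1$ and $w(z)=2z$.
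Then $\Lambda(1)\leq\log3-2$, and
$\E e^{\Wh}\leq\E e^{W_0}+\E e^{2Z_0}$ is bounded uniformly in $j$. At
$x=3j-3$, we have $\bar Q(x)\leq\bar F(x)=O(e^{-3j})$, whereas
\eqref{eq:lower} gives $\bar U_0(x)\geq\pi(\{j\})\geq e^{-2j}/2$. The power
$2/3$ in~\eqref{eq:finite} therefore cannot be increased, even for two-state
reversible queues.

\subsection{Squared-Gaussian AR($q$) Traffic}
\label{subsec:ar}

We now consider the continuous-state model of~\cite{fan}. Let
\[
 \xi_k=\sum_{\ell=1}^q\phi_\ell\xi_{k-\ell}+\varepsilon_k
\]
be stationary, with independent standard normal innovations and variance
$s_\xi^2$. We assume that $\Phi(v)=1-\sum_\ell\phi_\ell v^\ell$ has no zeros in
the closed unit disc. The coefficients in~\cite{fan} are nonnegative, but we
allow both signs. Block $k$ generates the budget $b+\gamma\xi_k^2$, with
$b\geq0$ and $\gamma>0$. The budget enters the queue either as fluid or through
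a stationary renewal packetizer with packet lengths at most $L_{\max}$. Service
is modulated by a finite-state Markov chain.

The predictive state consists of
$\boldsymbol z=(\xi_{-q},\dots,\xi_{-1})^{\mathsf T}$, the service state, and
the budget held in the packetizer at time zero. The source process, the service
process, and this held budget are mutually independent. If $C_m$ is the service
offered in the first $m$ blocks, then
\begin{equation}
 \Bigl|X_m-bm-\gamma\sum_{k=0}^{m-1}\xi_k^2+C_m\Bigr|\leq L_{\max}.
 \label{eq:arinput}
\end{equation}

Let $\Sigma$ be the covariance matrix of $\boldsymbol z$. For
$u\in\ell^2(\mathbb Z)$, let $y\in\ell^2(\mathbb Z)$ solve
$y_k=\sum_\ell\phi_\ell y_{k-\ell}+u_k$, and write
$\boldsymbol y=(y_{-q},\dots,y_{-1})^{\mathsf T}$. The map $u\mapsto y$ has
norm $G=\max_{|v|=1}|\Phi(v)|^{-1}$. Define
\begin{equation}
 \theta_{\rm c}\triangleq\frac1{2\gamma G^2},\qquad
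 \beta(\theta)\triangleq\sup_{\|u\|=1}
 \Bigl\{\frac1\theta\,\boldsymbol y^{\mathsf T}\Sigma^{-1}\boldsymbol y
 +2\gamma\sum_{k\geq0}y_k^2\Bigr\}.
 \label{eq:beta}
\end{equation}

\begin{theorem}[Exponent Loss for AR Traffic]
\label{thm:ar}
Assume~\eqref{eq:drift}. Then $\ths\leq\theta_{\rm c}$ and
\begin{equation}
 \eta(\theta)=1/\beta(\theta),\qquad0<\theta\leq\ths.
 \label{eq:ar}
\end{equation}
This value is attained by every input with $\chi(\bar F)\geq\theta$ that equals
one for $x<\boldsymbol z^{\mathsf T}\Sigma^{-1}\boldsymbol z/(2\theta)$.
Moreover:
\begin{enumerate}
\item[(a)] $1/\eta(\theta)\geq1/\theta+2\gamma(s_\xi^2-1)$. Hence
$\eta(\theta)<\theta$ unless all $\phi_\ell$ vanish.
\item[(b)] If all $\phi_\ell\geq0$, then
$\eta(\theta)/\theta\geq1-\theta/(4\theta_{\rm c})\geq3/4$.
\item[(c)] If $q=1$ and $0<\phi_1=\phi<1$, then
\[
 \frac{\eta(\theta)}\theta
 =1-\frac{2\gamma\theta\phi^2}{(1-\phi^2)(1-\phi^2-2\gamma\theta)}.
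\]
\item[(d)] The infimum of $\eta(\ths)/\ths$ over these queues is $3/4$ for
nonnegative coefficients and $1/2$ when both signs and all orders $q$ are
allowed.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:ar} gives the proof. Service and packetization affect
\eqref{eq:ar} only through the range of $\theta$. By~(b), the relative loss is
small when $\ths$ is far below $\theta_{\rm c}$, as in heavy traffic. The
extremes in~(d) are approached at light load.

\paragraph{Loss within the quadratic-exponential family}
For each admissible exponent, the bound in~\cite[App.~B]{fan} has the form
\[
 F=\min\bigl\{1,\kappa\exp(\boldsymbol z^{\mathsf T}R_\theta\boldsymbol z
 -\theta x)\bigr\},
\]
where $\kappa\geq1$ is a bounded function of the service and packetizer states.
The supermartingale constructed there verifies case~(c) of
Corollary~\ref{cor:lossless}, so this input loses nothing. Now suppose that
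$R_\theta\preceq\Sigma^{-1}/2$, as holds for small $\theta$, and replace
$R_\theta$ by $\Sigma^{-1}/2$. The bound remains valid. Its average still has
exponent $\theta$, because $\theta\Wh$ differs by a bounded amount from the
unit-rate gamma variable
$\boldsymbol z^{\mathsf T}\Sigma^{-1}\boldsymbol z/2+\log(1/\omega)$. By
Theorem~\ref{thm:ar}, its completion has exponent exactly $1/\beta(\theta)$.

\paragraph{Role of the squared budget}
Suppose instead that the budget is a Lipschitz function of $\xi_k$. Source
paths that start from $\boldsymbol z$ and $\boldsymbol z'$ with common
innovations then have total budgets differing by
$O(|\boldsymbol z-\boldsymbol z'|)$, uniformly in the horizon. Hence
$h_{t,m}\leq Ce^{C|\boldsymbol z|}\,\E e^{tX_m}$ with $C$ independent of $m$.
For $t<\ths$ this is bounded in every $L^p(\pi)$ with $p<\infty$, so
under~\eqref{eq:drift} no input loses exponent.

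\section{Conclusion}
\label{sec:conclusion}

Under the drift condition~\eqref{eq:drift}, supersolution completion gives a
workload bound the exponent of its claimed workload plus the future burst. The
worst case over inputs is determined by forward $L^p$ norms. An input with the
exact exponent can lose one half of it in general, one third in a reversible
queue, and one quarter in a reversibly modulated queue, and it can lose no
more. State-uniform inputs and exponential supermartingale inputs lose nothing.
For other inputs, the accuracy of the stationary average does not indicate
whether completion is safe.

Our results concern workload bounds on the exponential scale. We have not
determined the corresponding packet-delay exponents, which also depend on the
future service process. It also remains open whether a quantitative measure of
irreversibility, such as a sector constant, gives sharp fractions between $3/4$
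and $1/2$.

\appendices
\section{The Squared Ornstein--Uhlenbeck Queue}
\label{app:ou}

\subsection{A Gaussian test}
Let $\mathsf q(\Xi)$ be a sum or integral of squares of the members of a
centered Gaussian family $\Xi$. Let $N$ be centered, nondegenerate, and jointly
Gaussian with $\Xi$, and set $y=\E[N\Xi]$. Since
$\E[\Xi\mid N]=yN/\E N^2$, the conditional Jensen inequality gives
$\E e^{t\mathsf q(\Xi)}\geq\E\exp\{t\,\mathsf q(y)N^2/(\E N^2)^2\}$. Therefore
\begin{equation}
 2t\,\mathsf q(y)\geq\E N^2
 \quad\Longrightarrow\quad\E e^{t\mathsf q(\Xi)}=\infty.
 \label{eq:gauss}
\end{equation}

\subsection{True and guaranteed exponents}
Write $dZ=-Z\,dv+\sqrt2\,dB$ and $X(v)=\int_0^v(Z(s)^2-3)\,ds$. The queue is
reversibly modulated with $\psi(t,z)=t(z^2-3)$. By It\^o's formula,
$D(v)=(X(v)+Z(v)^2+v)/4$ satisfies
$dD=Z\,dB/\sqrt2-Z^2dv/4$. Thus $e^D$ is a nonnegative local martingale, and
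\[
 \E e^{X_m/4}\leq e^{-m/4}\,\E e^{Z(0)^2/4}=\sqrt2\,e^{-m/4}.
\]
This proves~\eqref{eq:drift}. Since $W_0\leq3+\sup_m\St_m$, it also gives
$\ths\geq1/4$.

Fix $0<\theta\leq1/4$, and set $\alpha=1-2\theta$ and $w(z)=z^2/(2\theta)$.
Then $\chi(w(Z_0))=\theta$. The variable
\[
 N=Z(0)+\frac{1-\alpha}{\sqrt2}\int_0^\infty e^{-\alpha s}\,dB(s)
\]
satisfies $\E[NZ(v)]=e^{-\alpha v}$ for $v\geq0$ and
$\E N^2=(1+\alpha)^2/(4\alpha)$. Apply~\eqref{eq:gauss} to
$w(Z_0)+X_m+3m=Z(0)^2/(2\theta)+\int_0^mZ(s)^2ds$. Letting $m\to\infty$
in~\eqref{eq:test} gives
\[
 \eta(\theta)\leq\frac{(1+\alpha)^2/(4\alpha)}{1/\theta+1/\alpha}
 =\theta(1-\theta).
\]
Theorem~\ref{thm:limits} gives
$\eta(\theta)\geq\theta(1-\theta/(4\ths))$. Together with $\ths\geq1/4$, these
inequalities force $\ths=1/4$ and $\eta(\theta)=\theta(1-\theta)$.

\section{Guaranteed Exponent for Squared-Gaussian AR($q$) Traffic}
\label{app:ar}

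Identify $u\in\ell^2(\mathbb Z)$ with $N_u=\sum_ku_k\varepsilon_k$, so that
$y_k=\E[\xi_kN_u]$. The subscripts $-$ and $+$ denote restriction to $k<0$ and
$k\geq0$. Let $\Pi$ be the orthogonal projection onto the span of
$\xi_{-q},\dots,\xi_{-1}$. These variables involve only past innovations, so
\begin{equation}
 \boldsymbol y^{\mathsf T}\Sigma^{-1}\boldsymbol y=\|\Pi u\|^2\leq\|u_-\|^2.
 \label{eq:proj}
\end{equation}
Taking $u=\Pi u$ shows that $\beta(\theta)\geq1/\theta$. The vector
$\zeta=\Sigma^{-1/2}\boldsymbol z$ is standard normal.

\subsection{The variational formula}
If $0<t<\ths$, then~\eqref{eq:bounded}, \eqref{eq:arinput}, and independence of
the service show that $\E\exp(t\gamma\sum_{k=0}^{m-1}\xi_k^2)<\infty$. By
\eqref{eq:gauss}, $2\gamma t\sum_{k=0}^{m-1}y_k^2\leq\|u\|^2$ for all $u$ and
$m$. Letting $m\to\infty$ and shifting $u$ to the right gives
$2\gamma tG^2\leq1$. Hence $\ths\leq\theta_{\rm c}$.

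The function $w=|\zeta|^2/(2\theta)$ has exponent $\theta$. By
\eqref{eq:arinput}, independence of the service, and~\eqref{eq:gauss}, every
unit vector $u$ gives
\[
 \chi(w+X_m)\leq
 \Bigl(\frac1\theta\|\Pi u\|^2+2\gamma\sum_{k=0}^{m-1}y_k^2\Bigr)^{-1}.
\]
Optimizing over $m$ and $u$ in~\eqref{eq:test} proves
$\eta(\theta)\leq\chi(\bar U_0)\leq1/\beta(\theta)$ for the inputs named in the
theorem.

For the reverse inequality, write $\beta=\beta(\theta)$ and fix
$0<t<1/\beta$, so that $t<\theta\leq\ths$. There are matrices $A_1,A_2$ with
$(\xi_0,\dots,\xi_{m-1})^{\mathsf T}=A_1\zeta+A_2e$, where
$e=(\varepsilon_0,\dots,\varepsilon_{m-1})^{\mathsf T}$. For deterministic
values of $\zeta$ and $e$, choose $u$ with $u_-=\Pi u$,
$\boldsymbol y=\Sigma^{1/2}\zeta$, and $u_+=(e,0,0,\dots)$. Then
$\|u\|^2=|\zeta|^2+|e|^2$ and
$(y_0,\dots,y_{m-1})^{\mathsf T}=A_1\zeta+A_2e$. The definition of $\beta$
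gives
\[
 J(\zeta,e)\triangleq2\gamma t|A_1\zeta+A_2e|^2-|e|^2
 \leq(t\beta-t/\theta)|\zeta|^2-(1-t\beta)|e|^2.
\]
In particular, $J$ is strictly concave in $e$. Let
$g_m(\zeta)=\E[\exp(t\gamma\sum_{k=0}^{m-1}\xi_k^2)\mid\zeta]$. Completing the
square in the Gaussian integral over $e$ yields
$g_m(\zeta)=g_m(0)\exp\{\frac12\max_eJ(\zeta,e)\}$. The maximum is
nonnegative, so $g_m(0)\leq\E g_m(\zeta)$ and
\[
 g_m(\zeta)\leq\E[g_m(\zeta)]\,
 \exp\bigl\{\tfrac12(t\beta-t/\theta)|\zeta|^2\bigr\}.
\]
Let $\pi_{\min}$ be the smallest positive probability of a service state.
Conditioning on that state multiplies $\E e^{-tC_m}$ by at most
$1/\pi_{\min}$. Independence and two uses of~\eqref{eq:arinput} now give
\[
 h_{t,m}\leq\frac{e^{2tL_{\max}}}{\pi_{\min}}\,\E[e^{tX_m}]\,
 \exp\bigl\{\tfrac12(t\beta-t/\theta)|\zeta|^2\bigr\}.
\]
For $p=\theta/(\theta-t)$, we have $p(t\beta-t/\theta)<1$. Together
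with~\eqref{eq:bounded}, this gives $\sup_m\|h_{t,m}\|_p<\infty$.
Theorem~\ref{thm:worst} yields $\eta(\theta)\geq t$, which
proves~\eqref{eq:ar}.

\subsection{Strict loss and nonnegative coefficients}
For~(a), suppose that some $\phi_\ell\neq0$, so that $s_\xi^2>1$. Take
$N_u=(\xi_0-\varepsilon_0)/(s_\xi^2-1)^{1/2}$. Then $\|u\|=\|\Pi u\|=1$ and
$y_0^2=s_\xi^2-1$, which gives the claim.

For~(b), nonnegative coefficients give $G=1/\Phi(1)$. By the Cauchy--Schwarz
inequality,
\[
 \langle u,y\rangle=\|y\|^2-\sum_\ell\phi_\ell\sum_ky_ky_{k-\ell}
 \geq\Phi(1)\|y\|^2.
\]
Thus $\tilde y=y/G$ satisfies $\|\tilde y-u/2\|\leq\|u\|/2$. For $\|u\|=1$ and
$s=\|u_+\|$, it follows that $\|\tilde y_+\|\leq(1+s)/2$. With
$\rho=\theta/\theta_{\rm c}\leq1$, \eqref{eq:proj} gives
\[
 \theta\beta(\theta)\leq\max_{0\leq s\leq1}
 \Bigl\{1-s^2+\frac\rho4(1+s)^2\Bigr\}=\frac1{1-\rho/4},
\]
where the maximum occurs at $s=\rho/(4-\rho)$.

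\subsection{First-order source}
Here $\Sigma^{-1}=1-\phi^2$ and $2\gamma\theta_{\rm c}=(1-\phi)^2$. For
$0<\theta\leq\theta_{\rm c}$, set
\[
 \alpha=\frac{\phi(1-\phi^2)}{1-\phi^2-2\gamma\theta}
 \in\Bigl(\phi,\frac{1+\phi}2\Bigr],\qquad
 \nu=\phi(\alpha-\phi),\qquad
 t=\theta\Bigl(1-\frac\nu{1-\phi^2}\Bigr).
\]
Direct substitution gives $2\gamma t+\nu=1-\phi/\alpha$. Since
$u_k=y_k-\phi y_{k-1}$,
\[
 u_k^2-2\gamma ty_k^2+\nu(y_{k-1}^2-y_k^2)
 =\frac\phi\alpha(y_k-\alpha y_{k-1})^2.
\]
Summing over $k\geq0$ and using $\nu y_{-1}^2=(1-t/\theta)\|\Pi u\|^2$ yields
\[
 t\Bigl(\frac1\theta\|\Pi u\|^2+2\gamma\|y_+\|^2\Bigr)
 \leq\|\Pi u\|^2+\|u_+\|^2\leq\|u\|^2.
\]
Equality holds when $u_-=\Pi u\neq0$ and $y_k=\alpha y_{k-1}$ for $k\geq0$.
This sequence is square summable because $\alpha<1$. Hence
$\beta(\theta)=1/t$, which is~(c). At $\theta=\theta_{\rm c}$,
\begin{equation}
 \frac1{\theta_{\rm c}\beta(\theta_{\rm c})}=\frac{2+\phi}{2+2\phi}.
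 \label{eq:arone}
\end{equation}

\subsection{Extremal sequences}
The lower bounds in~(d) follow from~(b) and Theorem~\ref{thm:limits}. To
approach them, use fluid arrivals and a constant service rate $c$. The
covariance matrix of $(\xi_0,\dots,\xi_{m-1})$ has norm at most $G^2$, so
\[
 \E e^{tX_m}\leq
 \bigl[e^{t(b-c)}(1-t/\theta_{\rm c})^{-1/2}\bigr]^m,
 \qquad0<t<\theta_{\rm c}.
\]
For each such $t$, the bracket is less than one when $c$ is large. Then
\eqref{eq:drift} holds and $\ths\geq t$, so $\ths\to\theta_{\rm c}$ as
$c\to\infty$. The function $\theta\beta(\theta)$ is a supremum of affine
functions with slopes in $[0,1/\theta_{\rm c}]$, so it is continuous.
Consequently,
$\eta(\ths)/\ths\to1/(\theta_{\rm c}\beta(\theta_{\rm c}))$. By
\eqref{eq:arone}, this limit tends to $3/4$ for first-order sources as
$\phi\uparrow1$.

For coefficients of both signs, take $\Phi(v)=(1-v/2)^q$, so that $G=2^q$. The
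impulse response divided by $G$ is the probability mass function of a sum
$\Gamma_q$ of $q$ independent geometric variables on $\{0,1,\dots\}$ with mean
one. Let $u$ be the indicator of $\{-q,\dots,-1\}$. Then
\[
 y_k/G=\Pp(k<\Gamma_q\leq k+q).
\]
By the weak law of large numbers, this tends to one uniformly for
$\epsilon q\leq k\leq(1-\epsilon)q$, for each $\epsilon>0$. Thus
$\|y_+\|^2\geq(1-o(1))G^2\|u\|^2$ as $q\to\infty$. Replacing $u$ by $\Pi u$
leaves $\boldsymbol y$ and $u_+=0$ unchanged. It therefore leaves $y_+$
unchanged, and it does not increase the norm. Testing~\eqref{eq:beta} with
$\Pi u/\|\Pi u\|$ gives $\theta_{\rm c}\beta(\theta_{\rm c})\geq2-o(1)$, which
completes the proof of~(d).

\begin{thebibliography}{99}

\bibitem{chang}
C.-S. Chang, ``Stability, queue length, and delay of deterministic and
stochastic queueing networks,'' \emph{IEEE Trans. Autom. Control}, vol.~39,
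no.~5, 1994.

\bibitem{glynnwhitt}
P.~W. Glynn and W.~Whitt, ``Logarithmic asymptotics for steady-state tail
probabilities in a single-server queue,'' \emph{J. Appl. Probab.}, vol.~31A,
1994.

\bibitem{wunegi}
D.~Wu and R.~Negi, ``Effective capacity: A wireless link model for support of
quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol.~2, no.~4, 2003.

\bibitem{kingman}
J.~F.~C. Kingman, ``Inequalities in the theory of queues,'' \emph{J. Roy.
Statist. Soc. Ser. B}, vol.~32, no.~1, 1970.

\bibitem{poloczek}
F.~Poloczek and F.~Ciucu, ``Scheduling analysis with martingales,''
\emph{Perform. Eval.}, vol.~79, 2014.

\bibitem{fan}
W.~Fan, J.~Li, Y.~Wu, Y.~Huang, and M.~Zhang, ``Queue-dynamic certification
and monotone refinement of stochastic bounds,'' arXiv:2611.40841, 2026. A later
version, with additional authors, is titled ``Monotone refinement of stochastic
packet-delay tail bounds via exact queue dynamics.''

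\bibitem{araman}
V.~F. Araman and P.~W. Glynn, ``Tail asymptotics for the maximum of perturbed
random walk,'' \emph{Ann. Appl. Probab.}, vol.~16, no.~3, pp.~1411--1431, 2006.

\bibitem{collamore}
J.~F. Collamore, ``Random recurrence equations and ruin in a Markov-dependent
stochastic economic environment,'' \emph{Ann. Appl. Probab.}, vol.~19, no.~4,
2009.

\bibitem{bercu}
B.~Bercu, F.~Gamboa, and A.~Rouault, ``Large deviations for quadratic forms of
stationary Gaussian processes,'' \emph{Stochastic Process. Appl.}, vol.~71,
1997.

\bibitem{limingwu}
L.~Wu, ``A deviation inequality for non-reversible Markov processes,''
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~36, no.~4, 2000.

\bibitem{cattiaux}
P.~Cattiaux and A.~Guillin, ``Deviation bounds for additive functionals of
Markov processes,'' \emph{ESAIM Probab. Stat.}, vol.~12, 2008.

\bibitem{perelmuter}
M.~A. Perelmuter, ``Schr\"odinger operators with form-bounded potentials in
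$L^p$-spaces,'' \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.}, vol.~52, no.~2,
pp.~151--161, 1990.

\bibitem{liskevich}
V.~A. Liskevich and Yu.~A. Semenov, ``Some problems on Markov semigroups,'' in
\emph{Schr\"odinger Operators, Markov Semigroups, Wavelet Analysis, Operator
Algebras}. Berlin: Akademie Verlag, 1996.

\bibitem{stroock}
D.~W. Stroock, \emph{An Introduction to the Theory of Large Deviations}.
New York: Springer, 1984.

\bibitem{varopoulos}
N.~Th. Varopoulos, ``Hardy--Littlewood theory for semigroups,'' \emph{J. Funct.
Anal.}, vol.~63, no.~2, 1985.

\end{thebibliography}
\end{document}
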